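# Short Proofs and a Corrected Error Bound for Value Function Propagation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value Function Propagation (VFP), due to Marecki and Tambe, is a heuristic for Decentralized Markov Decision Processes with temporal constraints. Its analysis consists of an approximation error bound and two theorems on the overestimation of opportunity costs. In this paper, we shorten this analysis and correct it where necessary. First, we show that the error bound is false as stated. A brief summation argument proves a replacement for splitting rules with fixed weights that never count a value twice. For those rules it recovers the stated bound whenever the probability error is as small as the original proof asserts. Second, we reprove the two overestimation theorems in a few lines each. As in the original, the opportunity cost being split is non-increasing. The normalized rule must be applied to the monotone shares, and we show that this order is necessary.

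**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Decentralized Markov Decision Process, Temporal Constraints, Opportunity Cost, Error Bounds

## 1. INTRODUCTION

Agents that share a deadline but cannot communicate must each estimate what their work is worth to the others. The OC-DEC-MDP algorithm of Beynier and Mouaddib [3, 4] does this by passing opportunity costs backward along precedence constraints. The VFP algorithm of Marecki and Tambe [7] passes approximate functions of time instead, and offers new rules for dividing a cost among several predecessors.

Three theorems support VFP. Theorem 1 of [7] bounds the approximation error by

$$|C|\Big(\epsilon_V+\big((1+\epsilon_P)^{|C|}-1\big)R\Big),\tag{1}$$

where $C$ is the set of precedence constraints, $R$ is the total reward, and $\epsilon_V,\epsilon_P$ are the errors of single value and probability operations. Theorems 2 and 3 of [7] say that the old splitting rule can overestimate the opportunity cost and that three new rules do not. We treat all three theorems, under the same numbers.

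**The error bound cannot be proved at full strength, because it is false.** Section 7 gives a two-agent plan on which it fails for all four rules. We prove instead the bound $|C|(\epsilon_V+\delta R)$, where $\delta$ is the accumulated probability error. Our bound covers two of the new rules on every plan. It also covers the old rule on plans with at most one directed path between any two methods. On those plans it improves (1) for all three rules. We prove no error bound for the fourth, normalized, rule.

**The overestimation theorems have short proofs.** Theorem 2 follows from one evaluation, which also gives the worst possible factor. Theorem 3 follows because the shares of a non-increasing cost are non-increasing. For the normalized rule, [7] admits two readings. We prove the theorem for one and refute it for the other.

## 2. MOTIVATING EXAMPLE

Two crews must each clear an entrance before a rescue worth 1 can begin. If time is ample, each crew is sure that the other will finish, and so values its own task at 1. A method that enables both crews is then valued at 2. An error in the value of the rescue is doubled in the same way.

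If each crew is credited with one half, neither the reward nor the error is doubled. One conservation argument should therefore control both, and Lemma 1 below is that argument. Probabilities, however, are passed whole to every successor. Their errors can double at each stage, which is why (1) fails.

## 3. MODEL DESCRIPTION

A plan is a finite acyclic graph $(M,C)$ of methods. We write $i\to j$ if $i$ directly enables $j$, and we let $d_j$ and $s_j$ be the in-degree and out-degree of $j$. Method $i$ has a random duration $X_i\ge0$, disjoint time windows in $[0,\Delta]$, and a reward $r_i\ge 0$. We put $R=\sum_i r_i$. Time may be discrete or continuous, all functions are bounded and measurable, and $\|\cdot\|$ is the supremum norm.

VFP uses three operations.

- **Execution.** If $t$ lies in a window $[\tau,\tau']$ of $i$, then $(E_if)(t)=\mathbb E[f(t+X_i);\,t+X_i\le\tau']$. Otherwise $(E_if)(t)=0$.
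- **Envelope.** The function $f^*(t)=\sup_{s\ge t}f(s)$ is the least non-increasing function above $f$.
- **Completion.** We set $(F_jf)(t)=\mathbb E[f(\sigma_j(t-X_j));\,X_j\le t]$. Here $\sigma_j$ sends each of the current policy's waiting intervals for $j$ to its left endpoint, and fixes all other times.

Averages and suprema give the first two facts below, and changing one factor at a time gives the third.

**(a)** Each operation fixes $0$ and does not increase distances in $\|\cdot\|$.

**(b)** If $0\le f\le g$ and $g$ is non-increasing, then $E_if\le g$ and $f^*\le g$.

**(c)** For numbers in $[0,1]$, we have $|\prod_k a_k-\prod_k b_k|\le\sum_k|a_k-b_k|$.

## 4. SOLUTION TECHNIQUES

### 4.1 Exact Propagation

In one iteration, VFP computes completion probabilities $P_j$ forward and opportunity costs $V_i$ backward:

$$P_j=F_j\Big(\prod_{i\to j}P_i\Big),\qquad V_i=E_i\Big(r_i+\sum_{j:\,i\to j}S_{ji}\Big).$$

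Each $P_j$ is non-decreasing with values in $[0,1]$. The share $S_{ji}$ that $j$ sends to $i$ is built from

$$Q_{ji}=\prod_{k\to j,\ k\ne i}P_k,\qquad U_{ji}=(V_jQ_{ji})^*.$$

The first three rules have the form $S_{ji}=w_{ji}U_{ji}$ with fixed weights $w_{ji}\ge0$.

- **Heuristic $H_{(1,1)}$:** every weight is $1$.
- **Heuristic $H_{(1,0)}$:** one enabler of $j$ has weight $1$ and the others have weight $0$.
- **Heuristic $H_{(1/2,1/2)}$:** every weight is $1/d_j$, the reciprocal of the number of enablers.
- **Heuristic $\tilde H_{(1,1)}$:** the shares of $H_{(1,1)}$ are scaled down when their sum exceeds $V_j$. That is, $S_{ji}=U_{ji}/\max\{1,\sum_kU_{jk}/V_j\}$ where $V_j>0$, and $S_{ji}=0$ elsewhere.

### 4.2 Approximate Propagation

Hats denote the functions computed approximately under the same policy. Following the count in [7], we allow one error of each kind per constraint:

$$\Big\|\hat V_i-E_i\Big(r_i+\sum_{j:\,i\to j}\hat S_{ji}\Big)\Big\|\le s_i\epsilon_V,\qquad \Big\|\hat P_j-F_j\Big(\prod_{i\to j}\hat P_i\Big)\Big\|\le d_j\epsilon_P.\tag{2}$$

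The $\hat P_j$ take values in $[0,1]$, which clipping ensures without increasing the error. The accumulated errors are

$$\epsilon_\pi=\max_i\|V_i-\hat V_i\|,\qquad\delta=\max_i\|P_i-\hat P_i\|.$$

## 5. THE ERROR OF VALUE FUNCTION PROPAGATION

Let $D_i$ consist of $i$ and its descendants. We call fixed weights *conservative* if

$$\sum_{k\in D_i:\ k\to j}w_{jk}\le1\qquad\text{for all } i,j.$$

The weights of $H_{(1,0)}$ and $H_{(1/2,1/2)}$ are conservative on every plan. Those of $H_{(1,1)}$ are conservative on *single-path plans*, which have at most one directed path between any two methods. Indeed, two enablers of $j$ in $D_i$ would give two paths from $i$ to $j$. Chains and trees are single-path plans.

**Lemma 1.** *Let the weights be conservative. If numbers $x_k,b_k\ge0$ satisfy $x_k\le b_k+\sum_{j:\,k\to j}w_{jk}x_j$ for all $k$, then $x_i\le\sum_{k\in D_i}b_k$ for all $i$.*

**Proof.** Add the inequalities over $k\in D_i$. Every $x_j$ on the right has $j\in D_i\setminus\{i\}$ and total coefficient at most $1$, so it is absorbed by the same term on the left. The term $x_i$ remains. ∎

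**Theorem 1.** *For conservative fixed weights, $\epsilon_\pi\le|C|(\epsilon_V+\delta R)$.*

**Proof.** By (a), $\|V_k\|\le r_k+\sum_{j:\,k\to j}w_{jk}\|V_j\|$, so Lemma 1 gives $\|V_k\|\le R$ for all $k$.

Put $e_k=\|V_k-\hat V_k\|$. Since $VQ-\hat V\hat Q=(V-\hat V)\hat Q+V(Q-\hat Q)$, facts (a) and (c) together with (2) give

$$e_k\le\sum_{j:\,k\to j}\big(\epsilon_V+w_{jk}d_j\delta R+w_{jk}e_j\big).$$

Lemma 1 and conservativeness now give $e_i\le|C|\epsilon_V+\delta R\sum_jd_j$. Finally, $\sum_jd_j=|C|$. ∎

Thus, for conservative weights, (1) holds whenever $\delta\le(1+\epsilon_P)^{|C|}-1$, which is the intermediate claim in the proof in [7]. In particular, (1) holds for these weights on every plan if $\epsilon_P$ is reinterpreted as a bound on the accumulated probability error.

For errors per operation, let $N_j$ count the directed paths of positive length that end at $j$, and let $N=\max_jN_j$.

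**Corollary 1.** *For conservative fixed weights, $\epsilon_\pi\le|C|(\epsilon_V+N\epsilon_PR)$. On single-path plans, $H_{(1,1)}$, $H_{(1,0)}$ and $H_{(1/2,1/2)}$ therefore satisfy $\epsilon_\pi\le|C|(\epsilon_V+|C|\epsilon_PR)$, and hence (1).*

**Proof.** Put $\delta_j=\|P_j-\hat P_j\|$. By (a), (c) and (2), we have $\delta_j\le\sum_{i\to j}(\epsilon_P+\delta_i)$. Since $N_j=\sum_{i\to j}(1+N_i)$, induction in topological order gives $\delta_j\le N_j\epsilon_P$, and Theorem 1 applies.

In a single-path plan, a path ending at $j$ is determined by its first edge, so $N\le|C|$. Finally, $|C|\epsilon_P\le(1+\epsilon_P)^{|C|}-1$. ∎

## 6. SPLITTING THE OPPORTUNITY COST FUNCTIONS

Fix a method $j$ with enablers $1,\dots,d$, and drop the index $j$ from $V_j$, $Q_{jk}$, $U_{jk}$ and $S_{jk}$. Enabler $k$ derives the opportunity cost $E_kS_k$ from $j$. This is all of $V_k$ if $k$ has no reward and no other successor, which is the setting of [7].

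As in the proofs in [7], we take $V$ to be non-increasing. A rule *overestimates* if $\sum_kE_kS_k(t)>V(t)$ for some $t$. By (b), we always have $U_k\le V$.

**Theorem 2.** *For every $d\ge2$, heuristic $H_{(1,1)}$ can overestimate by a factor of $d$, and never by more.*

**Proof.** Let the enablers be sources that start at time $0$. Give every method the window $[0,3]$ and any duration distribution on $(0,1]$, and let $r_j=1$ be the only reward. Then $V(0)=V(1)=Q_k(1)=1$, so $U_k=1$ on $[0,1]$. Hence $\sum_kE_kU_k(0)=d=d\,V(0)$. Conversely, $E_kU_k\le V$ always holds by (b). ∎

**Theorem 3.** *If $V$ is non-increasing, then heuristics $H_{(1,0)}$, $H_{(1/2,1/2)}$ and $\tilde H_{(1,1)}$, as defined in Section 4.1, satisfy*

$$\sum_kE_kS_k\ \le\ \sum_kS_k\ \le\ V$$

*for all durations and time windows.*

**Proof.** The second inequality follows from $U_k\le V$ and the definitions. By (b), the first holds if each $S_k$ is non-increasing. This is immediate for $S_k=w_kU_k$.

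For $\tilde H_{(1,1)}$, at times with $V(t)>0$,

$$\frac{U_l(t)}{V(t)}=\sup_{0\le s\le\Delta}Q_l(s)\min\Big\{1,\frac{V(s)}{V(t)}\Big\}.$$

Indeed, the terms with $s\ge t$ define the left side, and those with $s<t$ are at most $Q_l(t)$, which is the term $s=t$. The right side is non-decreasing in $t$. So $S_k$ has a non-increasing numerator and a non-decreasing denominator. Once $V$ reaches $0$, $S_k$ stays at $0$. ∎

If $V$ is not monotone, the same inequality $\sum_kE_kS_k\le V^*$ holds with $V^*$ as the bound. To see this, note that $V^*Q_k\le(VQ_k)^*$ because $Q_k$ is non-decreasing. Replacing $V$ by $V^*$ therefore leaves each $U_k$ unchanged and decreases no share, and Theorem 3 applies to $V^*$.

## 7. EVALUATION ON COUNTEREXAMPLES

We now show why the statements of [7] had to be amended. Part 1 concerns the error bound, and Part 2 concerns the normalized rule. Both use the earliest starting time policy, with which VFP begins.

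**Part 1.** Take 21 layers of two methods each, where each method enables both methods of the next layer. The last layer enables a final method $z$. Two agents can execute this plan, and $|C|=82$. All durations are $1$, all windows are $[0,23]$, and the only reward is $r_z=1$.

**Proposition 1.** *On this plan, with $\epsilon_V=0$ and $\epsilon_P=10^{-6}$, there are approximations satisfying (2) for which $\epsilon_\pi>0.13$ under each of the four heuristics. The value of (1) is below $0.007$.*

**Proof.** On layer $l$, the exact probability function is $\mathbf 1_{[l,23]}$. Approximate it by $q_l\mathbf 1_{[l,23]}$, where $q_1=1$ and $q_{l+1}=(1-\epsilon_P)q_l^2$. Each step errs by at most $\epsilon_P$. Perform all other operations exactly. Then

$$q:=q_{21}=(1-\epsilon_P)^{2^{20}-1}<1/e.$$

We have $V_z=\hat V_z=\mathbf 1_{[0,22]}$. Under each fixed-weight rule, some enabler $i$ of $z$ has weight $w\ge1/2$. For it, $V_i(20)=w$ and $\hat V_i(20)=wq$. Under $\tilde H_{(1,1)}$, these two values are $1/2$ and $q$. In every case they differ by more than $0.13$.

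On the other hand, (1) equals $82\big((1+10^{-6})^{82}-1\big)<0.007$. ∎

The induction in [7] charges a factor $1+\epsilon_P$ for adding a constraint $i\to j$. That constraint also passes the entire accumulated error of $P_i$ to $P_j$.

With $L$ layers, the same construction has $|C|=4L-2$ and $N=2^{L+1}-2$. Under fixed weights, its error is at least of order $2^L\epsilon_P$ as $\epsilon_P\to0$. So no polynomial in $|C|$ can replace $N$ in Corollary 1.

Conservativeness cannot be dropped from Theorem 1 either. Use $H_{(1,1)}$ on the 21-layer plan with exact probabilities. The opportunity cost on layer $l$ is then $2^{21-l}\mathbf 1_{[0,l]}$. Multiplying it by $1+\epsilon_V$ on the last layer is permitted by (2), and causes an error of $2^{20}\epsilon_V>82\epsilon_V$ on the first layer.

**Part 2.** The text of [7] presents $\tilde H_{(1,1)}$ as a normalization of $H_{(1,1)}$, whose shares are the envelopes $U_k$. We have followed that description. The displayed formula in [7] normalizes the products $VQ_k$ instead. Those shares still sum to at most $V$, but the enablers' opportunity costs need not.

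**Proposition 2.** *Normalizing $VQ_k$ in place of $U_k$ can overestimate, even when $V$ is non-increasing.*

**Proof.** Let all windows be $[0,7]$. Let $j$ have duration $1$, the only reward $r_j=1$, and enablers $a$ and $b$. Method $a$ has duration $1$ and follows a source of duration $4$. Method $b$ is a source of duration $3$.

Then $V=\mathbf 1_{[0,6]}$, $VQ_a=\mathbf 1_{[3,6]}$ and $VQ_b=\mathbf 1_{[5,6]}$. Normalizing gives $S_a(4)=1$ and $S_b(6)=1/2$. Hence

$$E_aS_a(3)+E_bS_b(3)=3/2>1=V(3).$$

Taking envelopes afterwards cannot decrease the left side. ∎

## 8. CONCLUSIONS

We have given short proofs of the overestimation theorems for VFP, with normalization applied after the envelope. The stated error bound is false in general. For conservative fixed weights it is replaced by $|C|(\epsilon_V+N\epsilon_PR)$, which implies the stated bound whenever $N\le|C|$. An error bound for the normalized rule is left open.

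As for related work, the algorithm, the heuristics and the three original statements are from [7], and we know of no later proof or correction of them. Beynier and Mouaddib [4] had already addressed an overestimation of opportunity cost in their first algorithm [3].

Our tools are standard. Propagating errors through non-expansive operators is routine in approximate dynamic programming [2], and Lemma 1 is flow conservation across a cut. Tracing local errors through a computation graph is classical in rounding error analysis [1, 6]. Closest to Corollary 1, Cohen, Shimony and Weiss [5] bound the uniform error of completion time distributions under convolutions and products in task trees. Our probability estimate applies the same reasoning to acyclic graphs. None of the proofs above relies on a cited result.
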